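# Under Partial Observation, Independent Requests Are the Worst Case for Networks of Random-Replacement Caches

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cache networks are usually analyzed with a fixed-point model that treats the requests reaching each cache as independent. This assumption fails for real traces. It also fails for the miss stream of a cache, even when the input of that cache is independent. We prove that the model becomes a worst-case guarantee when the caches use random replacement and observe only a small random fraction of their requests. For every request sequence and every topology, it bounds the expected number of misses of every file at every cache. The slack is explicit, and is a vanishing fraction of the trace for large caches and long traces. In feed-forward networks, independent requests attain the prediction of the model up to one slot per cache. The analogous guarantee for LRU is false at every sampling rate. We also show that a sampled CLOCK policy with $b$ bits per slot, and no record of uncached files, comes within $\mathcal O(2^{-b})$ of the miss ratio of the best static allocation on every long trace, once the cache is large enough.

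**Index Terms**—Caching, Cache networks, Online learning, Partial observation.

## I. Introduction

Content delivery networks are built from many caches, each of which forwards its misses to another one. An operator needs to know how much traffic each link will carry. The standard prediction starts from the independent reference model (IRM), in which requests are i.i.d. It computes the miss rate of each file at one cache, treats those misses as a new IRM stream, and continues with the next cache [1], [2]. The calculation needs only the popularity of the files, but it carries no guarantee: requests are correlated in time, and each cache adds correlations of its own.

Online learning makes no statistical assumption. No-regret policies perform almost as well as the best static allocation on every trace [3], [4]. They are, however, more elaborate than the eviction rules used in practice, and they keep state for files that are not stored.

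Ben Mazziane, Faticanti, Alouf, and Neglia [5] studied no-regret caching when each request is observed with probability $p$, the Bernoulli Partial Observability (BPO) regime. Their bound deteriorates as $p$ decreases. Their experiments also contain an effect in the opposite direction. On a trace designed to defeat LRU, that policy becomes the best of those tested at $p=0.01$. This raises the question studied here: *can partial observation, by itself, protect a simple eviction rule against every ordering of the requests?*

### A. Contributions

*Our main result is that, for networks of random-replacement caches under BPO, the IRM fixed-point model is an upper bound on every trace. The bound holds file by file and cache by cache, and its slack does not depend on the catalog size.*

This is Theorem 1. It covers classical random replacement in feed-forward networks, and a variant that evicts in batches in arbitrary networks. Theorem 2 shows that independent requests attain the model in feed-forward networks. It also shows that the eviction rule matters: for every $p$, there is a trace on which a large sampled LRU cache has miss ratio at least $2/3$, while its IRM miss ratio is $1/2$.

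Random replacement keeps no metadata, and its IRM performance can be far from optimal. Theorem 3 shows that a few bits per slot close this gap in a single large cache. A CLOCK policy that samples both hits and misses has an excess miss ratio of $\mathcal O(\epsilon)$ over the best static allocation, using about $\log_2(1/\epsilon)$ bits per slot. It never prefetches, and its expected amortized time is constant for every trace length.

### B. Road map

Section II defines the network and the fixed-point model, and Section III reviews earlier work. Section IV presents the policies and their guarantees. Section V concludes. Complete proofs are in the supplementary material.

## II. Problem Formulation

We write $x^+=\max(x,0)$. There is a finite catalog $\mathcal I$ of unit-size files and a set $V$ of caches. Cache $v$ has capacity $C_v$.

For each file $i$, each cache has a next hop, which is another cache or the server. We write $u\to_i v$ if $v$ is the next hop of $u$ for $i$. Every route reaches the server after visiting at most $d$ caches. The network is *feed-forward* if the caches can be numbered so that every hop goes to a higher number, as in a hierarchy. In a general network, different files may cross a link in opposite directions.

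A trace consists of $T$ requests, each specifying a file and an entry cache. It is arbitrary but fixed in advance. A request follows its route until it finds the file, and is served before the next request arrives. Let $a_{v,i}$ be the number of requests for $i$ entering at $v$. Let $n_{v,i}$ and $m_{v,i}$ be the expected numbers of requests for $i$ that reach $v$ and that miss at $v$. Then

$$n_{v,i}=a_{v,i}+\sum_{u\to_i v}m_{u,i}.$$

Under BPO, cache $v$ observes each request reaching it with probability $p_v\in(0,1)$, independently of everything else. Unobserved requests are served or forwarded as usual, and their misses are counted, but they do not change the cache.

**The fixed-point model.** For $n,z\ge0$, define

$$\phi(n,z)=\min_{0\le\xi\le1}\big\{n(1-\xi)^2+z\xi^2\big\}=\frac{nz}{n+z},\tag{1}$$

with $\phi(0,0)=0$. The *IRM model with slack $\Delta$* is the system

$$\hat n_{v,i}=a_{v,i}+\sum_{u\to_i v}\hat m_{u,i},\qquad \hat m_{v,i}=\phi(\hat n_{v,i},z_v),\tag{2}$$

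$$C_vz_v=\Delta+\sum_i\hat m_{v,i}.\tag{3}$$

For $\Delta=0$ and $z_v>0$, equation (3) reads $\sum_i\hat n_{v,i}/(\hat n_{v,i}+z_v)=C_v$. This is the usual characteristic-time approximation for random replacement [6], [7], applied at each cache as if its input were i.i.d. A positive slack acts like $\Delta$ additional requests at each cache for files that are never requested again. For $\Delta>0$ the solution is unique (Lemma 1). It depends on the trace only through the counts $a_{v,i}$.

**Regret.** For a single cache, the regret of a policy is its expected number of misses minus that of the best static set of $C$ files, maximized over traces.

## III. Background and Related Work

### A. Stochastic models of caches

Let $e_k$ be the $k$-th elementary symmetric polynomial. Under i.i.d. requests with law $\boldsymbol\mu$, random replacement stores the set $S$ with stationary probability proportional to $\prod_{i\in S}\mu_i$ [8]. Its miss ratio is therefore

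$$m_{\rm IRM}(\boldsymbol\mu)=(C+1)\,\frac{e_{C+1}(\boldsymbol\mu)}{e_C(\boldsymbol\mu)}.\tag{4}$$

Sampling does not change this stationary law.

Rosensweig, Kurose, and Towsley [1] approximate general LRU networks by assuming IRM input at each cache. Gallo et al. [2] use an independence approximation for networks of random-replacement caches, and theirs is the closest work to Theorem 1. Exact analyses exist for networks of timer-based caches with Markovian arrivals [9]. These works assume a stochastic input. We know of no earlier proof that a model of this kind bounds the misses on arbitrary traces.

### B. Online learning for caching

With full observation, the optimal regret is $\Theta(\sqrt{CT})$ for catalogs of at least $2C$ files [3], [4]. Carra and Neglia [10] attain it in logarithmic time per request, with the capacity constraint holding in expectation. The NFPL policy of [5] has regret $\mathcal O(\sqrt{CT}/p)$ under BPO. It keeps a counter for every file, and its amortized time becomes constant as $T\to\infty$.

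The policy of Theorem 3 combines familiar mechanisms: the aging counters of generalized CLOCK [11], randomized insertion as in bimodal RRIP [12], and probabilistic counting [13]. Counting the requests of a file only after one of them has been sampled is the sample-and-hold method [14]. Cesa-Bianchi et al. [15] prove a regret bound for a related two-action rule, which starts a probe at random and continues while the probe is profitable. In a cache, the probes of different files interact through the capacity constraint.

Our proofs borrow two tools. One is the negative correlation implied by stable generating polynomials [16], [17]. The other is the description-length argument of adaptive data analysis [18].

## IV. Sampled Eviction Policies

### A. Policy description

1. **RANDOM.** The cache starts with any fixed set of $C_v$ files. On an observed miss, the requested file replaces a uniformly random stored file.

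2. **B-RANDOM.** The cache starts empty and admits the requested file on an observed miss. After each request, it performs *sweeps* for as long as it is full. A sweep evicts each stored file independently with probability $p_v$.

3. **S-CLOCK.** Fix an integer $H\ge4$ and let $q_j=(1-j/H)^2$. A stored file has a level in $\{1,\dots,H-1\}$, and an absent file has level $0$. The cache starts empty and follows Algorithm 1. With $H=2^b$, a level occupies $b$ bits.

> **Algorithm 1: S-CLOCK, on a request for a file of level $j$**
>
> 1. If $j=0$, admit the file at level $1$ with probability $1/H$.
> 2. If $1\le j\le H-2$, raise its level by one with probability $q_j$.
> 3. While the cache is full, perform a sweep: each stored file of level $k$ independently moves to level $k-1$ with probability $q_{k-1}$. Files that reach level $0$ are evicted.

### B. Worst-case guarantees for networks

> **Theorem 1.** Consider either of the following settings.
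>
> (a) The network is feed-forward, every cache runs RANDOM, and
> $$\Delta=dT\max_v\Big(\frac{p_v}{2}+\frac{5}{2C_v}\Big)+\frac52\sum_v\frac{C_v}{p_v}.$$
>
> (b) The network is arbitrary, every cache runs B-RANDOM with $C_v=C$ and $p_v=p$, and
> $$\Delta=|V|\Big(6pT+\frac{2C}{p}+\frac{|V|\,T\ln(6C)}{p^2C}\Big).$$
>
> Let $\hat m$ solve the IRM model with slack $\Delta$. For every trace and every cache $v$,
> $$\sum_{i\in\mathcal I}\big(m_{v,i}-\hat m_{v,i}\big)^+\le\Delta .$$

Fix the topology and take equal capacities. In (a), choosing $p=\sqrt{C/T}$ gives $\Delta=\mathcal O(\sqrt{CT}+T/C)$. In (b), choosing $p=C^{-1/3}$ gives $\Delta=\mathcal O(TC^{-1/3}\ln(6C)+C^{4/3})$. The conclusion can be summed over any set of files, so it bounds the load on every link.

For a single cache we can compare directly with the exact formula (4).

> **Corollary 1.** Let $\hat{\boldsymbol\mu}$ be the empirical distribution of a trace, and let $\epsilon=\frac p2+\frac7{2C}+\frac{5C}{2pT}$. The expected miss ratio of RANDOM under BPO is at most
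> $$m_{\rm IRM}(\hat{\boldsymbol\mu})+\epsilon+\sqrt\epsilon,$$
> where $m_{\rm IRM}=0$ if at most $C$ files are requested.

**Difficulty in proving Theorem 1.** A sampled trace need not resemble an i.i.d. sequence. The adversary knows $p$ and can repeat each request about $1/p$ times, so the proof must handle request rates that vary on every time scale. In addition, each admission evicts another file, so the files cannot be analyzed separately. In a network with cycles, the input of a cache also depends on its own past decisions.

*Sketch of the proof.* Suppose that all files in a cache were evicted at a common, time-varying rate. A quadratic potential then bounds the misses of a file with $n$ requests by $\phi(n,z)$, up to a small error, where $z$ measures the total eviction rate. This holds however requests and evictions are interleaved.

In (a), we show that the stored files are negatively correlated at all times. The deviations from a common rate then add up to the evictions of a single slot. In (b), files are independent for any prescribed sweep times, and the actual sweep times have a short description. Finally, monotonicity and concavity of (2) carry the bounds through the network. ∎

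### C. Tightness and the role of the eviction rule

> **Theorem 2.** (a) Consider a feed-forward network of RANDOM caches. Suppose the model with slack $0$ and capacities $C_v+1$ has a solution $\hat m^+$ with all $z_v>0$. Let the requests be i.i.d., with probabilities $a_{v,i}/T$. For every $\epsilon>0$, there are arbitrarily small probabilities $p_v$ for which the stationary rate of misses of each file $i$ at each cache $v$ is at least $(1-\epsilon)\hat m^+_{v,i}/T$.
>
> (b) For every $p\in(0,1]$, there is a periodic trace with $2C$ equally popular files on which LRU under BPO has long-run miss ratio at least $0.67\,(1-e^{-(2C-1)/200})$. Its miss ratio under i.i.d. requests with the same popularities is $1/2$.

Part (a) uses smaller sampling probabilities at later caches. We do not claim that the model is attained when all $p_v$ are equal. Part (b) shows that the behavior of LRU observed in [5] depends on the trace.

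### D. Regret guarantees and amortized time complexity

We now consider one cache and a stronger benchmark. Let $S^*_1,\dots,S^*_T$ be any sets of $C$ files, chosen with knowledge of the trace. Let $M^*$ be their number of misses, and let $F=\sum_{t\ge2}|S^*_t\setminus S^*_{t-1}|$ be their number of replacements.

> **Theorem 3.** On every trace, the number $M$ of misses of S-CLOCK satisfies
> $$\mathbb E[M]\le M^*+\frac{9T}{H}+\frac{HT\ln(6C)}{C}+CH\ln(4H)+2H^2F.\tag{5}$$
> The expected total number of slots visited by sweeps is at most $T$.

*Sketch of the proof.* Charge each stored file one unit of rent per sweep. A credit attached to each level shows that files outside $S^*_t$ earn almost enough hits to pay their rent. Conversely, the misses of a file in $S^*_t$ barely exceed the rent it saves while absent. This follows because the weights $1/q_j$ are nearly invariant under both a request and a sweep. The rents of the two groups cancel, since the cache is full at every sweep. ∎

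**Bits per slot.** If $C\ge4^b\ln(6C)$, the long-run excess miss ratio over the best static allocation is at most $10\cdot2^{-b}$. The policy needs to know neither the horizon nor the catalog size.

**Partial observation.** S-CLOCK reacts to a fraction $1/H$ of the misses. Hence (5) is unchanged if hits are observed and misses are observed with a known probability $p\ge1/H$.

Under BPO, run the policy on the observed subsequence. The expected number of observed misses is $p\,\mathbb E[M]$, so (5) holds with its last two terms divided by $p$. For $pT\le C^2$, take $H=\lceil\sqrt{pT/(C\ln(6C))}\rceil$. The regret is then $\mathcal O(\sqrt{CT\ln(6C)/p})$; if this $H$ is below $4$, the trivial bound $T$ suffices. In this range, the factor $1/p$ of NFPL improves to $1/\sqrt p$, at the cost of a logarithm in $C$.

**Long traces.** For fixed $C$, the bound (5) is not sublinear in $T$. Its best long-run excess miss ratio is $\mathcal O(\sqrt{\ln(6C)/C})$.

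## V. Conclusion

Under partial observation, the IRM model of a random-replacement network is a guarantee for every ordering of the requests. Such a network can therefore be dimensioned from request counts alone. A few bits per slot also bring a single large cache close to the best static allocation. Two questions remain open: whether Theorem 1(b) holds with the smaller slack of Theorem 1(a), and how many bits per slot are necessary for a guarantee like (5).

## VI. Supplementary Material

### A. From one cache to a network

By (1), $\phi$ is nondecreasing, jointly concave, homogeneous of degree one, and 1-Lipschitz in each argument.

**Lemma 1.** *For $\Delta>0$, the system (2)–(3) has a unique nonnegative solution. Suppose that nonnegative numbers $\bar z_v$, $\varepsilon_{v,i}$, and $\Delta_0$ satisfy*

$$m_{v,i}\le\phi(n_{v,i},\bar z_v)+\varepsilon_{v,i},\qquad C_v\bar z_v\le\Delta_0+\sum_im_{v,i},\qquad \Delta_0+\sum_{v,i}\varepsilon_{v,i}\le\Delta.$$

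*Then $\sum_i(m_{v,i}-\hat m_{v,i})^+\le\Delta$ for every $v$.*

*Proof.* The routes of each file form a forest, so (2) defines $\hat m_{v,i}(\mathbf z)$ for any $\mathbf z\ge0$. Put $G_v(\mathbf z)=\sum_i\hat m_{v,i}(\mathbf z)$. By induction along the forests, $G_v$ is continuous, nondecreasing, and at most $T$, and $G_v(\kappa\mathbf z)\le\kappa G_v(\mathbf z)$ for $\kappa\ge1$. Iterating $z_v\leftarrow(\Delta+G_v(\mathbf z))/C_v$ from zero gives a positive solution $\mathbf z$.

Suppose that $\mathbf z'\ge0$ satisfies $C_vz'_v\le\Delta+G_v(\mathbf z')$ for all $v$. Let $\kappa=\max_vz'_v/z_v$. If $\kappa>1$, then at a maximizing $v$,

$$\kappa C_vz_v\le\Delta+G_v(\kappa\mathbf z)<\kappa\big(\Delta+G_v(\mathbf z)\big)=\kappa C_vz_v,$$

a contradiction. Hence $\mathbf z'\le\mathbf z$, which also proves uniqueness.

Induction along the forest of $i$, using the Lipschitz property, gives

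$$m_{v,i}\le\hat m_{v,i}(\bar{\mathbf z})+\sum_u\varepsilon_{u,i},\tag{6}$$

where $u$ ranges over $v$ and the caches whose route for $i$ passes through $v$. Summing over $i$ yields $C_v\bar z_v\le\Delta+G_v(\bar{\mathbf z})$. Thus $\bar{\mathbf z}\le\mathbf z$, and (6) gives the claim. ∎

Both parts of Theorem 1 use the potential $\Phi_\xi(x)=2\xi x-x^2/2$, for $x,\xi\in[0,1]$. With $y=1-x$, it satisfies

$$y\,\Phi_\xi'(x)\ge y-(1-\xi)^2,\qquad x\,\Phi'_\xi(x)\le\xi^2.\tag{7}$$

Each inequality is equivalent to $(x-\xi)^2\ge0$.

### B. Proof of Thm. 1(a)

**Lemma 2.** *For RANDOM on a fixed input sequence, the events that two distinct files are stored have nonpositive covariance at all times.*

*Proof.* A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane $\mathbb H$. We use the following fact [16], [17]: if $g(\mathbf w)=\mathbb E\prod_{i\in S}w_i$ is stable, then $\Pr(i,j\in S)\le\Pr(i\in S)\Pr(j\in S)$ for $i\ne j$.

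Let $S$ be the cache content. Initially $g$ is a monomial, so it is stable. Consider a request for $f$, and write $g=A+w_fB$ with $A$ and $B$ free of $w_f$. After the request, the polynomial is

$$g^+=(1-p)A+w_f\Big(B+\frac pC\sum_{j\ne f}\partial_jA\Big).$$

If $A\equiv0$, then $g^+=g$. Otherwise $A$ is stable, by Hurwitz's theorem as $w_f\to0$.

Fix the other variables in $\mathbb H$. We have $\operatorname{Im}(B/A)\le0$, since otherwise $w_f=-A/B\in\mathbb H$ would be a zero of $g$. As $A$ is stable and affine in $w_j$, the ratio $\partial_jA/A$ is either zero or $1/(w_j-\rho)$ with $\operatorname{Im}\rho\le0$. Its imaginary part is therefore nonpositive too.

It follows that $g^+/A=1-p+w_fQ$ with $\operatorname{Im}Q\le0$. A zero with $w_f\in\mathbb H$ would require $Q=-(1-p)/w_f\in\mathbb H$. So $g^+$ is stable. ∎

**Lemma 3.** *Run RANDOM on a fixed input with $n_i$ requests for file $i$. Let $m_i$ be the expected number of misses of $i$, and put $z=\sum_im_i/C$. Then*

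$$\sum_i\big(m_i-\phi(n_i,z)\big)^+\le\Big(\frac p2+\frac5{2C}\Big)\sum_im_i+\frac{5C}{2p}.$$

*Proof.* Let $\xi_i$ attain the minimum in (1) for $(n_i,z)$, and write $\Phi_i=\Phi_{\xi_i}$. Consider a request for $f$. Let $x_i=1-y_i$ be the probability that $i$ is stored just before it, and put $\lambda=py_f/C$. Over the whole input, the values of $\lambda$ sum to $pz$.

The probability $x_f$ increases by $py_f$. By (7), $\Phi_f(x_f)$ increases by at least

$$py_f-p(1-\xi_f)^2-\tfrac12p^2y_f.$$

For $i\ne f$, the probability $x_i$ decreases by

$$\delta_i=\frac pC\Pr(i\in S,\ f\notin S)=\lambda x_i+\gamma_i,\qquad\gamma_i=-\frac pC\operatorname{Cov}(\mathbf 1_{i\in S},\mathbf 1_{f\in S}).$$

Lemma 2 gives $\gamma_i\ge0$. Since $|S|$ is constant, $\sum_{i\ne f}\gamma_i=px_fy_f/C\le\lambda$. Moreover, $\delta_i\le\lambda$ and $\sum_{i\ne f}\delta_i=py_f\le1$, so $\sum_{i\ne f}\delta_i^2\le\lambda$.

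By (7) and $\Phi_i'\le2$, the potential $\Phi_i(x_i)$ decreases by at most $\lambda\xi_i^2+2\gamma_i+\delta_i^2/2$. The last two terms sum to at most $5\lambda/2$ over $i\neq f$.

The net increase of $\Phi_i$ over the input is at most $2x_i^{\rm end}+x_i^{\rm start}/2$. Adding the changes over all requests gives

$$p\,m_i\le p\,\phi(n_i,z)+\tfrac12p^2m_i+r_i+2x_i^{\rm end}+\tfrac12x_i^{\rm start},$$

where $r_i\ge0$ and $\sum_ir_i\le5pz/2$. Divide by $p$, and use $\sum_ix_i=C$. ∎

In a feed-forward network, the input of cache $v$ is determined by the trace and by the coins of lower-numbered caches. Condition on those coins and apply Lemma 3. Taking expectations and using the joint concavity of $\phi$, we obtain the first two hypotheses of Lemma 1 with $\bar z_v=\sum_im_{v,i}/C_v$, $\Delta_0=0$, and

$$\sum_i\varepsilon_{v,i}\le\Big(\frac{p_v}2+\frac5{2C_v}\Big)\sum_im_{v,i}+\frac{5C_v}{2p_v}.$$

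The third hypothesis follows from $\sum_{v,i}m_{v,i}\le dT$. ∎

### C. Proof of Thm. 1(b)

We first separate the files from the sweep times. The construction applies to both B-RANDOM and S-CLOCK.

A *schedule* $s=(s_{t,v})$ prescribes the number of sweeps of cache $v$ after request $t$. Let $|s|$ be its total number of sweeps. Draw in advance independent coins for each file at each cache, one for every request and one for every possible sweep.

For a fixed $s$, the *$s$-run* uses these coins, performs the prescribed sweeps, and ignores capacities. Different files evolve independently in an $s$-run. The actual run coincides with the $s^*$-run, where $s^*$ is the random schedule that it generates.

**Lemma 4.** *Suppose that $\mathbb E|s^*|\le|V|T/C$, and that random variables $Z_s$ satisfy $\mathbb Ee^{Z_s}\le1$ for every fixed $s$. Then*

$$\mathbb EZ_{s^*}\le\frac{|V|\,T\ln(6C)}{C}.$$

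*Proof.* The weights $\pi(s)=\prod_{t,v}\frac C{C+1}(C+1)^{-s_{t,v}}$ sum to one. Hence

$$\mathbb E\big[\pi(s^*)e^{Z_{s^*}}\big]\le\sum_s\pi(s)\,\mathbb Ee^{Z_s}\le1.$$

Jensen's inequality gives

$$\mathbb EZ_{s^*}\le|V|T\ln(1+1/C)+\mathbb E|s^*|\ln(C+1)\le\frac{|V|T}{C}\big(1+\ln(C+1)\big),$$

and $e(C+1)\le6C$. ∎

**Lemma 5.** *Subject one initially absent file to a fixed sequence of $n$ requests and $\Lambda$ sweeps of B-RANDOM. Its number $K$ of admissions satisfies*

$$\ln\mathbb E(1+p)^K\le p^2\big(\phi(n,\Lambda+2/p)+5pn\big).$$

*Proof.* Weight each history by $1+p$ per admission so far. Let $x=1-y$ be the weighted probability that the file is stored, normalized by the total weight. Put $p'=p(1+p)$.

A request multiplies the total weight by $1+p^2y$, and increases $x$ by

$$u=\beta y,\qquad\beta=\frac{p+p^2y}{1+p^2y}\in[p,p'].$$

A sweep preserves the total weight and decreases $x$ by $px$. Let $U$ be the sum of all the increases $u$. Then $\ln\mathbb E(1+p)^K\le pU$ and $U\le p'n$. The decreases also sum to at most $U$.

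By (7), a request raises $\Phi_\xi(x)$ by at least $u-p'(1-\xi)^2-u^2/2$. A sweep lowers it by at most $p\xi^2+(px)^2/2$. The terms $u^2/2$ and $(px)^2/2$ sum to at most $p'U\le4p^2n$. Since $\Phi_\xi(0)=0$ and $\Phi_\xi\le2\xi^2$,

$$U\le pn(1-\xi)^2+(p\Lambda+2)\xi^2+5p^2n.$$

Minimizing over $\xi$ proves the lemma. ∎

Let $\Lambda_v$ be the number of sweeps of cache $v$. In the actual run, each sweep evicts $pC$ files in conditional expectation. The expected number of admissions is $p\sum_im_{v,i}$. Therefore

$$C\,\mathbb E\Lambda_v\le\sum_im_{v,i}\le T,$$

so the condition of Lemma 4 on $\mathbb E|s^*|$ holds.

Fix $v$ and a set $J$ of files. In the $s$-run, let $N_i$ and $K_i$ count the arrivals and admissions of $i$ at $v$. Define

$$Z_s=\sum_{i\in J}\Big[K_i\ln(1+p)-p^2\phi(N_i,\Lambda_v+2/p)-5p^3N_i\Big].$$

For fixed $s$, the arrivals of $i$ at $v$ depend only on the coins of $i$ at earlier caches on its routes. Conditioning on those coins, Lemma 5 and independence across files give $\mathbb Ee^{Z_s}\le1$.

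Put $\bar z_v=\mathbb E\Lambda_v+2/p$. In the actual run, $\mathbb EK_i=p\,m_{v,i}$ and $\sum_iN_i\le T$. Lemma 4, concavity of $\phi$, and $\ln(1+p)\ge p-p^2/2$ yield

$$\sum_{i\in J}\big(m_{v,i}-\phi(n_{v,i},\bar z_v)\big)\le6pT+\frac{|V|T\ln(6C)}{p^2C}.$$

Take $J$ to be the set of files whose summand is positive. Lemma 1 now applies with $\Delta_0=2C/p$. ∎

### D. Proofs of Cor. 1 and Thm. 2

Let $\mathbf r$ have more than $C$ coordinates, all positive, and put $\zeta=e_{C+1}(\mathbf r)/e_C(\mathbf r)$. Writing $\mathbf r_{-i}$ for $\mathbf r$ without coordinate $i$, define

$$\zeta_i^-=\frac{e_{C+1}(\mathbf r_{-i})}{e_C(\mathbf r_{-i})},\qquad\zeta_i^+=\frac{e_C(\mathbf r_{-i})}{e_{C-1}(\mathbf r_{-i})}.$$

Newton's inequalities give $\zeta_i^-\le\zeta_i^+$. The identity $e_k(\mathbf r)=e_k(\mathbf r_{-i})+r_ie_{k-1}(\mathbf r_{-i})$ places $\zeta$ between them. Under the product-form law on sets of size $C+1$, file $i$ is present with probability $r_i/(r_i+\zeta_i^-)$. On sets $S$ of size $C$, it is present with probability $r_i/(r_i+\zeta_i^+)$. Consequently,

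$$\sum_i\frac{r_i}{r_i+\zeta}\le C+1,\qquad r_i\Pr(i\notin S)\ge\phi(r_i,\zeta).\tag{8}$$

**Corollary 1.** Let $\mathbf r$ consist of the positive counts $n_i$, with $\zeta=0$ if there are at most $C$ of them. Then $(C+1)\zeta=T\,m_{\rm IRM}(\hat{\boldsymbol\mu})$. Put $c(z)=\sum_in_i/(n_i+z)$, summed over these files. We have $c(\zeta)\le C+1$, and the Cauchy–Schwarz inequality gives $(1/c)'\ge1/T$.

Let $z$ be as in Lemma 3. Since $z\le T/C$, that lemma implies $(C+1)z\le z\,c(z)+\epsilon T$. If $z\le\zeta$, we are done. Otherwise put $u=(C+1)(z-\zeta)/T$. Integrating the bound on $(1/c)'$ gives $c(z)\le(C+1)/(1+u)$, so

$$\epsilon T\ge(C+1)z\,\frac u{1+u}\ge T\frac{u^2}{1+u}.$$

Thus $u\le\epsilon+\sqrt\epsilon$. The expected miss ratio $Cz/T$ is at most $m_{\rm IRM}(\hat{\boldsymbol\mu})+u$. ∎

**Theorem 2(a).** We choose the probabilities in the feed-forward order. Suppose that the caches before $v$ have a unique stationary law $\sigma$. Let $r_i/T$ be the resulting arrival rate of $i$ at $v$, and suppose that $r_i\ge\alpha\hat n^+_{v,i}$ for all $i$, with $0<\alpha\le1$. Since $z_v>0$, more than $C_v+1$ of the $r_i$ are positive.

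Any of these files can be made to reach $v$ while the content of $v$ stays unchanged. We can therefore load $v$ with a prescribed set of them, and then bring the earlier caches to a prescribed recurrent state. So the chain including $v$ also has a unique stationary law.

Let $p_v\to0$. Any limit point of this law is stationary for the chain in which $v$ is frozen, so it has the form $\sigma\otimes\rho$. Divide the balance equations for the content of $v$ by $p_v$ and pass to the limit. They state that $\rho$ is stationary for RANDOM under i.i.d. requests with rates $\mathbf r$. Thus $\rho$ is the product-form law.

By (8) and the model equation,

$$\sum_i\frac{r_i}{r_i+\zeta}\le C_v+1=\sum_i\frac{\hat n^+_{v,i}}{\hat n^+_{v,i}+z_v}\le\sum_i\frac{r_i}{r_i+\alpha z_v}.$$

Hence $\zeta\ge\alpha z_v$. By (8) again, the limiting miss rate of $i$ is at least $\phi(r_i,\zeta)/T\ge\alpha\hat m^+_{v,i}/T$. A sufficiently small $p_v$ loses at most a further factor $(1-\epsilon)^{1/|V|}$. Induction from $\alpha=1$ proves the claim. ∎

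**Theorem 2(b).** Let $\ell$ be the smallest positive integer with $(1-p)^\ell\le0.45$. Cycle through the $2C$ files, requesting each one $\ell$ times in a row. Each burst contains an observed request with probability at least $0.55$, independently of the others.

After the first cycle, a file is absent at the start of its burst if at least $C$ of the preceding $2C-1$ bursts contained an observed request. By Hoeffding's inequality, this has probability at least $1-e^{-(2C-1)/200}$. On this event, the expected number of misses in the burst is

$$\sum_{k=0}^{\ell-1}(1-p)^k\ge\ell(1-p)^{(\ell-1)/2}\ge\ell\sqrt{0.45}>0.67\,\ell,$$

by the inequality of arithmetic and geometric means. Under uniform i.i.d. requests, a cache holding $C$ of the files misses with probability $1/2$. ∎

### E. Proof of Thm. 3

Step $t$ consists of request $t$ and the sweeps that follow it. Let $\Lambda$ be the total number of sweeps, and define three counts over all steps:

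- $X$ is the number of misses on files in $S^*_t$.
- $Y$ is the number of hits on files outside $S^*_t$.
- $O$ is the number of pairs formed by a sweep of step $t$ and a file of $S^*_t$ that is absent when the sweep starts.

Then $M-M^*=X-Y$.

**Files outside the benchmark.** Give a file of level $j$ the credit $c_j=\sum_{k<j}1/q_k$. We have $c_0=0$, $c_1=1$, and $c_j\le(\pi^2/6-1)H^2<0.65H^2$. In conditional expectation, a hit adds at most one unit of credit, a miss adds $1/H$, and a sweep removes exactly one unit from each stored file.

The total credit starts at zero and stays nonnegative. Since the cache is full at each sweep,

$$C\,\mathbb E\Lambda\le T.\tag{9}$$

This proves the claim on the sweeps.

Now count only the credit of files outside $S^*_t$. Each replacement in the benchmark adds at most $0.65H^2$ to it. At a sweep, the number of stored files outside $S^*_t$ equals the number of absent files of $S^*_t$. Therefore

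$$\mathbb E[O]\le\mathbb E[Y]+T/H+0.65H^2F.\tag{10}$$

**Files in the benchmark.** Put $\theta=-\ln(1-1/H)\ge1/H$. Let $P$ be the transition matrix of a file's level on a request, with row $0$ multiplied by $e^\theta$. Let $Q$ be its transition matrix on a sweep, with row $0$ multiplied by $e^{-\theta}$. Define the row vector $\nu$ by

$$\nu_0=H-1,\qquad\nu_j=1/q_j\quad(1\le j\le H-1).$$

We claim that, coordinate by coordinate,

$$\nu P\le(1+H^{-2})\,\nu,\qquad\nu Q\le(1+7H^{-2})\,\nu.\tag{11}$$

Under $P$, level $0$ keeps its weight, and exactly one unit flows from each level to the next. Only the top level gains weight, and $\nu_{H-1}=H^2$. This proves the first inequality.

Under $Q$, the top level only loses weight. For $1\le j\le H-2$, put $k=H-j\ge2$. Then

$$\frac{(\nu Q)_j}{\nu_j}-1=\frac{k^2}{H^2}\Big(\frac{k^2}{(k-1)^2}-\frac{(k+1)^2}{k^2}\Big)=\frac{2k^2-1}{(k-1)^2H^2}\le\frac7{H^2}.$$

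At level $0$, since $H\ge4$,

$$\frac{(\nu Q)_0}{\nu_0}-1=\frac{H^2}{(H-1)^3}-\frac1H\le\frac7{H^2}.$$

This proves (11).

Fix a schedule $s$, a file, and a maximal interval of steps during which that file belongs to $S^*_t$. Suppose the interval contains $n$ requests for the file and $L$ sweeps. Let $D$ be the contribution of this file and interval to $X-O$ in the $s$-run.

If the file starts the interval at level $j$, the conditional expectation of $e^{\theta D}$ is the sum of row $j$ of a product of $n$ copies of $P$ and $L$ copies of $Q$. By (11), it is at most

$$\frac{\sum_k\nu_k}{\nu_j}\exp\Big(\frac{n+7L}{H^2}\Big).$$

We have $\sum_k\nu_k\le2H^2$. The prefactor is thus at most $4H$ for the $C$ intervals that start at step $1$, where $j=0$. It is at most $2H^2$ for the other $F$ intervals.

Multiply these bounds, using successive conditioning for the intervals of one file and independence across files. This gives $\mathbb Ee^{Z_s}\le1$ for

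$$Z_s=\theta(X-O)-\frac{T+7C|s|}{H^2}-C\ln(4H)-F\ln(2H^2).$$

Lemma 4 with $|V|=1$, together with (9) and $1/\theta\le H$, yields

$$\mathbb E[X-O]\le\frac{8T}H+\frac{HT\ln(6C)}C+CH\ln(4H)+FH\ln(2H^2).$$

Adding (10), and using $H\ln(2H^2)\le H^2$ for $H\ge4$, proves (5). ∎
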